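# The Price of Optimizing the Parameter in the PAC-Bayesian Chernoff Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of choosing the parameter of the PAC-Bayesian Chernoff bound *after* observing the data. Let $n$ be the number of samples and $K$ the relative entropy plus the confidence term. For a general cumulant generating function, the known bounds add to $K$ a penalty of $\log n$ or of at least $\log K$. We obtain two results:

- *A smaller penalty.* For $K\le n$, a penalty of $\log(\sqrt K+K^2/n)+O(\log\log K)$ is enough. This holds for every cumulant generating function, even one that depends on the hypothesis, and the coefficient of the relative entropy remains one.
- *A lower bound.* A penalty of $\log(K^2/n)-O(\log\log n)$ is necessary.

Hence the optimal penalty is $2\log K-\log n$, up to iterated logarithms, throughout $n^{2/3}\le K\le n$.

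**Keywords:** Generalization, PAC-Bayesian Bounds, Maximal Inequalities

## 1 Introduction

### 1.1 Background

Consider a loss whose cumulant generating function (CGF) is bounded by $\psi$. For a parameter $\lambda$ fixed in advance, with probability at least $1-\beta$, every posterior $\rho$ satisfies [2]

$$
\mathbb E_\rho[\mathrm{gen}(W,S)]\le \frac{D_{\mathrm{KL}}(\rho\Vert\mathbb Q)+\log\frac1\beta}{\lambda n}+\frac{\psi(\lambda)}{\lambda},
\tag{1}
$$

where $\mathbb Q$ is the prior. The best $\lambda$ depends on the data. To make (1) valid for all $\lambda$ at once, a *penalty* is added to the numerator.

Rodríguez-Gálvez, Thobaben, and Skoglund [1, Section 5.4.1] do this by quantizing the relative entropy. Their first PAC-Bayesian Chernoff analogue has the penalty $\log(en)$ when $D_{\mathrm{KL}}\le n$. Their second has the penalty $2\log(D_{\mathrm{KL}}+1)+O(1)$, and the alternative union bound weights that they mention lower the leading coefficient from 2 to 1.

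Casado, Ortega, Pérez, and Masegosa [3] replace $\psi$ by the posterior average of the exact CGFs. They pay $\log n$ and replace $n$ by $n-1$. To our knowledge, these are the best results that need no regularity of the CGF.

Both approaches bound the probability of failure by a first moment. In general this cannot give less than $\log K$ (Remark 1). We bound that probability directly, using the independence of the samples.

### 1.2 Overview of the Paper

Section 2 fixes the notation. Section 3 proves the bound with the smaller penalty, and Section 4 proves the lower bound. Section 5 discusses related approaches, and Section 6 describes what remains open.

## 2 Preliminaries

The training set $S=(Z_1,\dots,Z_n)$ consists of i.i.d. samples from $\mu$. The loss $\ell(w,z)$ is real-valued and jointly measurable, with a finite population risk $\mathscr R(w)=\mathbb E[\ell(w,Z)]$. The generalization error is $\mathrm{gen}(w,S)=\mathscr R(w)-\frac1n\sum_i\ell(w,Z_i)$.

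The prior $\mathbb Q$ does not depend on $S$. A *posterior* is any distribution $\rho$, possibly depending on $S$, such that $D_{\mathrm{KL}}(\rho\Vert\mathbb Q)<\infty$ and $\mathrm{gen}(\cdot,S)$ is $\rho$-integrable.

Our only tail assumption is that, for some $b\in(0,\infty]$, the CGF

$$
\Lambda_w(\lambda)=\log\mathbb E\big[e^{\lambda(\mathscr R(w)-\ell(w,Z))}\big]
$$

is finite for all $w$ and all $\lambda\in[0,b)$. Non-negative losses satisfy this with $b=\infty$. Define

$$
L_{w,\lambda}=e^{n\lambda\,\mathrm{gen}(w,S)-n\Lambda_w(\lambda)}
\qquad\text{and}\qquad
k_w(\lambda)=n\big(\lambda\Lambda_w'(\lambda)-\Lambda_w(\lambda)\big).
$$

The function $L_{w,\lambda}$ is the density, with respect to $\mu^{\otimes n}$, of a tilted i.i.d. law $\mathbb P_{w,\lambda}$. Its relative entropy is $k_w(\lambda)$. The function $k_w$ is continuous and non-decreasing, with $k_w(0)=0$ and $k_w'=n\lambda\Lambda_w''$ on $(0,b)$.

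We write $\mathbb E[X;\mathcal B]$ for $\mathbb E[X\,\mathbb I_{\mathcal B}]$, and we set

$$
\Xi(k)=\sqrt k+\frac{k^2}{n+k}.
$$

The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

## 3 A PAC-Bayesian Chernoff Analogue With a Smaller Penalty

**Theorem 1.** *For every $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$
\mathbb E_\rho[\mathrm{gen}(W,S)]\le\inf_{\lambda\in(0,b)}\left\{\frac{K+\log\Xi(K)+4\log\log K+C}{\lambda n}+\frac{\mathbb E_\rho[\Lambda_W(\lambda)]}{\lambda}\right\}
$$

*holds simultaneously for all posteriors $\rho$, where $K=D_{\mathrm{KL}}(\rho\Vert\mathbb Q)+\log\frac1\beta+16$.*

The setting of [1] is the case $\Lambda_w\le\psi$ for all $w$, with $\psi$ convex, continuously differentiable, and $\psi(0)=\psi'(0)=0$. Let $\psi_*(x)=\sup_{\lambda\in[0,b)}\{\lambda x-\psi(\lambda)\}$. Its generalized inverse is $\psi_*^{-1}(y)=\inf_{\lambda\in(0,b)}(y+\psi(\lambda))/\lambda$ [4, Lemma 2.4], which gives the following.

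**Corollary 1.** *If the CGF is bounded by $\psi$, then with probability at least $1-\beta$, simultaneously for all posteriors,*

$$
\mathbb E_\rho[\mathrm{gen}(W,S)]\le\psi_*^{-1}\left(\frac{K+\log\Xi(K)+4\log\log K+C}{n}\right).
$$

To compare the bounds, fix $\beta$ and let the relative entropy be $n^\gamma$ with $0<\gamma\le1$.

| Result | Limit of penalty $/\log n$ |
|---|---|
| First analogue of [1], and [3] | $1$ |
| Second analogue of [1] | $2\gamma$, or $\gamma$ with better weights |
| Theorem 1 | $\max\{\gamma/2,\ 2\gamma-1\}$ |
| Lower bound (Theorem 2) | $2\gamma-1$ |

The coefficient improves for every $\gamma<1$, and it is optimal for $\gamma\ge2/3$. The gain concerns the growth of the penalty, and we do not optimize $C$.

Theorem 1 rests on the following maximal inequality.

**Proposition 1.** *Let $K\ge16$ be a fixed number and $F^K_\lambda=\int\mathbb I\{k_w(\lambda)\le K\}\,L_{w,\lambda}\,\mathrm d\mathbb Q(w)$. For all $t>0$,*

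$$
\mathbb P\Big[\sup_\lambda F^K_\lambda>t\Big]\le\frac{C_0\,\Xi(K)\sqrt{\log K}}{t},
$$

*where the supremum is over the rational numbers in $(0,b)$.*

### 3.1 Warm-Up: A Single Hypothesis

We begin with two first moment bounds. Here $w$ is fixed and omitted from the notation.

**Lemma 1.** *Let $0<\lambda_0<\lambda_1<b$ and $k(\lambda_1)\le K$. For every event $\mathcal B$,*

$$
\mathbb E\Big[\sup_{0\le\lambda\le\lambda_1}L_\lambda;\mathcal B\Big]\le e(K+2)\sup_{0\le\lambda\le\lambda_1}\mathbb P_\lambda[\mathcal B].
\tag{2}
$$

*Moreover,*

$$
\mathbb E\Big[\sup_{\lambda_0\le\lambda\le\lambda_1}L_\lambda\Big]\le1+\sqrt{K\log(\lambda_1/\lambda_0)}.
\tag{3}
$$

To prove (2), partition $[0,\lambda_1]$ with at most $K+2$ points so that $k$ grows by at most one on each cell. Suppose that $L_\lambda$ attains its maximum over a cell at an interior point $\lambda^\star$. Then $\mathrm{gen}=\Lambda'(\lambda^\star)$ and $\log L_{\lambda^\star}=k(\lambda^\star)$. At the left endpoint $\lambda$ of the cell,

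$$
\log L_\lambda=n\big(\lambda\Lambda'(\lambda^\star)-\Lambda(\lambda)\big)\ge k(\lambda)\ge\log L_{\lambda^\star}-1.
$$

So the supremum is at most $e$ times the sum of $L_\lambda$ over the points of the partition. This gives (2).

For (3), we have $\partial_\lambda L_\lambda=n(\mathrm{gen}-\Lambda')L_\lambda$. Under $\mathbb P_\lambda$, the factor $n(\mathrm{gen}-\Lambda')$ is centered with variance $n\Lambda''$. Thus $\mathbb E|\partial_\lambda L_\lambda|\le\sqrt{k'(\lambda)/\lambda}$. The supremum is at most $L_{\lambda_0}+\int_{\lambda_0}^{\lambda_1}|\partial_\lambda L_\lambda|\,\mathrm d\lambda$, and the Cauchy–Schwarz inequality gives (3). ∎

### 3.2 The Maximal Inequality for a Mixture of Hypotheses

We now prove Proposition 1. By monotone convergence, it is enough to consider finitely many parameters $0<\lambda_1<\dots<\lambda_M<b$. For each hypothesis, let

$$
\bar\lambda_w=\max\{\lambda\le\lambda_M:k_w(\lambda)\le K\}>0 .
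$$

If $K>n$, then (2) gives $\mathbb E[\max_jF^K_{\lambda_j}]\le e(K+2)\le C\,\Xi(K)$, and Markov's inequality concludes. From now on, $\kappa:=K/n\le1$.

Inequality (3) will cover $\lambda\in[\bar\lambda_w/K,\bar\lambda_w]$. The difficulty lies in the smaller parameters, where the tilted law may change at about $K$ different scales. There, however, the tilted density of one sample is barely larger than one after a truncation. This limits how much any one sample can contribute to a failure.

**Truncating the densities.** Let

$$
Y_w(z)=\bar\lambda_w\big(\mathscr R(w)-\ell(w,z)\big)-\Lambda_w(\bar\lambda_w)
\qquad\text{and}\qquad G_w=e^{Y_w}.
$$

We drop the index $w$ when it is fixed. Since $\mathbb E[G]=1$ and $\mathbb E[GY]\le\kappa$, the non-negative function $h(y)=ye^y-e^y+1$ satisfies $\mathbb E[h(Y)]\le\kappa$.

The ratio $h(y)/y^2=\int_0^1ve^{vy}\,\mathrm dv$ is increasing, $h$ is decreasing on $(-\infty,0]$, and $h(-1)>1/4$. Also, $h(Y)\ge4G$ when $G>K^2$. Therefore

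$$
\mathbb P[Y<-1]\le4\kappa,\qquad
\mathbb E[Y^2;Y\ge-1]\le4\kappa,\qquad
\mathbb E[G;G>K^2]\le\kappa/4 .
\tag{4}
$$

Let $0\le s\le1/K$. Jensen's inequality under the density $G$ gives $\mathbb E[G^s]\ge e^{-(1-s)\kappa}\ge e^{-\kappa}$. Since $K^{2/K}\le2$, (4) gives

$$
\mathbb E[G^s;G>K^2]\le\frac{\kappa}{2K^2}.
\tag{5}
$$

As $e^{-\kappa}-e^{-2\kappa}\ge\kappa e^{-2}$, it follows that $\mathbb E[G^s;G\le K^2]\ge e^{-2\kappa}$. The probability densities

$$
g_{w,s}=\frac{G_w^s\,\mathbb I\{G_w\le K^2\}}{\mathbb E[G_w^s;G_w\le K^2]}
$$

are thus bounded by $A:=e^{2\kappa}K^{2/K}\le15$, for all $w$ and all $s\le1/K$. Note that

$$
A-1\le A\log A\le30\Big(\frac Kn+\frac{\log K}{K}\Big).
\tag{6}
$$

For $\lambda=s\bar\lambda_w$, we have $L_{w,\lambda}=\prod_iG_w(Z_i)^s/\mathbb E[G_w^s]^n$. Outside the event $\mathcal B_w=\{\max_iG_w(Z_i)>K^2\}$, this is at most $\prod_ig_{w,s}(Z_i)$. Consequently $F^K_{\lambda_j}\le\tilde F_j+\Gamma$, where

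$$
\tilde F_j=\int\mathbb I\{\lambda_j\le\bar\lambda_w/K\}\prod_{i=1}^ng_{w,\lambda_j/\bar\lambda_w}(Z_i)\,\mathrm d\mathbb Q(w),
$$

$$
\Gamma=\int\Big(\sup_{\bar\lambda_w/K\le\lambda\le\bar\lambda_w}L_{w,\lambda}+\mathbb I_{\mathcal B_w}\sup_{\lambda\le\bar\lambda_w/K}L_{w,\lambda}\Big)\mathrm d\mathbb Q(w).
$$

By (5), $\mathbb P_{w,\lambda}[\mathcal B_w]\le ne^\kappa\kappa/(2K^2)\le e/(2K)$ for $\lambda\le\bar\lambda_w/K$. Lemma 1 then gives

$$
\mathbb E[\Gamma]\le6+\sqrt{K\log K}.
\tag{7}
$$

**Summing by parts.** Let $\varphi_0=0$ and $\varphi_j=\min\{1,\max_{l\le j}\tilde F_l/t\}$. Whenever $\varphi_j>\varphi_{j-1}$, we have $\tilde F_j\ge t\varphi_j$. Also, $\sum_j\varphi_j(\varphi_j-\varphi_{j-1})\ge\varphi_M^2/2$. Hence

$$
\frac t2\,\mathbb P\Big[\max_j\tilde F_j\ge t\Big]\le\sum_{j=1}^M\mathbb E\big[\tilde F_j(\varphi_j-\varphi_{j-1})\big].
\tag{8}
$$

The right-hand side is an integral over $w$. Fix $w$, and write $\mathbb E_s$ for the expectation when the samples are i.i.d. with density $g_{w,s}$. Let $s_j=\lambda_j/\bar\lambda_w$, and let $m$ be the number of indices with $s_j\le1/K$. The integrand is

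$$
\sum_{j=1}^m\mathbb E_{s_j}[\varphi_j-\varphi_{j-1}]
\le1+\sum_{j=1}^{m-1}\big(\mathbb E_{s_j}[\varphi_j]-\mathbb E_{s_{j+1}}[\varphi_j]\big).
\tag{9}
$$

It remains to bound how fast $\mathbb E_s[\varphi_j]$ can decrease in $s$.

**The influence of one sample.** Fix $j$ and $s\in(0,1/K]$, and let

$$
u(z)=\mathbb E_s[\varphi_j(z,Z_2,\dots,Z_n)]-\mathbb E_s[\varphi_j].
$$

We claim that

$$
\mathbb E_s[u(Z)^2]\le\frac1{4n}
\qquad\text{and}\qquad
u(z)\le A-1\ \text{ for every }z .
\tag{10}
$$

The function $\varphi_j$ is symmetric, so $\sum_iu(Z_i)$ is the orthogonal projection of $\varphi_j-\mathbb E_s[\varphi_j]$ onto sums of functions of one sample. The variance of $\varphi_j\in[0,1]$ is at most $1/4$. This proves the first claim.

For the second claim, fix $x=(z_2,\dots,z_n)$. Let $\tilde F_l^-(x)$ be defined as $\tilde F_l$ with the first factor of the product removed. Then

$$
\tilde F_l(z,x)\le A\,\tilde F_l^-(x)
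\qquad\text{and}\qquad
\int\tilde F_l(z,x)\,\mathrm d\mu(z)=\tilde F_l^-(x).
$$

Choose $l\le j$ maximizing $\tilde F_l^-(x)$, and set $\theta=\min\{1,A\tilde F_l^-(x)/t\}$. Then $\varphi_j(z,x)\le\theta$ for all $z$. If $\theta>0$, the inequality $\min\{1,rv\}\ge r\min\{1,v\}$ for $r\in[0,1]$ gives

$$
\varphi_j(z,x)\ge\theta\,\frac{\tilde F_l(z,x)}{A\,\tilde F_l^-(x)} .
$$

Thus $\int\varphi_j(z,x)\,\mathrm d\mu(z)\ge\theta/A$, which also holds if $\theta=0$. Since $\theta-\varphi_j(\cdot,x)\ge0$ and $g_{w,s}\le A$,

$$
\varphi_j(z,x)-\mathbb E_s[\varphi_j(Z,x)]\le\mathbb E_s[\theta-\varphi_j(Z,x)]\le A\Big(\theta-\frac\theta A\Big)\le A-1 .
$$

Averaging over $x$ proves (10).

**Collecting the estimates.** On the support of $g_{w,s}$, the function $Y$ is bounded from above, so we may differentiate under the integral for $s>0$. This gives

$$
\partial_s\mathbb E_s[\varphi_j]=n\,\mathbb E_s[Y(Z)u(Z)].
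$$

On $\{Y<-1\}$ we use the pointwise bound in (10) and $g_{w,s}\le e^2e^{sY}$. On $\{Y\ge-1\}$ we use the Cauchy–Schwarz inequality, (4), and the first bound in (10). We obtain

$$
-\partial_s\mathbb E_s[\varphi_j]\le e^2n(A-1)\,\mathbb E\big[|Y|e^{sY};Y<-1\big]+\sqrt{AK}.
$$

The right-hand side is non-negative and does not depend on $j$. Moreover, $\int_0^\infty|y|e^{sy}\,\mathrm ds=1$ for $y<0$. Integrating over $(0,1/K]$ and using (4) and (6), we see that (9) is at most

$$
1+4e^2K(A-1)+\sqrt{A/K}\le2+120e^2\Big(\frac{K^2}n+\log K\Big).
$$

Finally, apply (8) at the level $t/2$, and apply Markov's inequality to $\Gamma$ at the same level using (7). This yields

$$
\mathbb P\Big[\max_jF^K_{\lambda_j}>t\Big]\le\frac Ct\Big(\sqrt{K\log K}+\frac{K^2}n\Big).
$$

Since $K\le n$, Proposition 1 follows. ∎

### 3.3 From the Maximal Inequality to the Bound

To prove Theorem 1, apply Proposition 1 with the budgets $2^j$ for $j\ge5$ and the failure probabilities $\beta/j^2$. With probability at least $1-\beta$,

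$$
F^{2^j}_\lambda\le C_0\,j^{5/2}\,\Xi(2^j)/\beta
$$

for all such $j$ and all rational $\lambda\in(0,b)$. We work on this event.

For $k\ge16$, let $\Pi(k)=\log\big(C_1\Xi(k)\log^4k\big)$. If $k_w(\lambda)+16\in[2^{j-1},2^j)$, then $e^{\Pi(k_w(\lambda)+16)}\ge cC_1j^4\,\Xi(2^j)$. Since $\sum_jj^{-3/2}<\infty$, a large enough $C_1\ge1$ ensures that

$$
\int L_{w,\lambda}\,e^{-\Pi(k_w(\lambda)+16)}\,\mathrm d\mathbb Q(w)\le\frac1\beta
\qquad\text{for all rational }\lambda\in(0,b).
\tag{11}
$$

Fix a posterior $\rho$, let $K$ be as in Theorem 1, and define

$$
f(\lambda)=n\lambda\,\mathbb E_\rho[\mathrm{gen}(W,S)]-n\,\mathbb E_\rho[\Lambda_W(\lambda)]
\qquad\text{and}\qquad T=K+\Pi(K)+C_2 .
$$

The theorem states that $f\le T$ on $(0,b)$ for a suitable $C_2\ge1$.

Suppose that $f(\lambda')>T$ for some $\lambda'$. By dominated convergence, $f$ is continuous on $[0,\lambda']$, and $f(0)=0$. So there is a rational $\lambda\in(0,\lambda')$ with

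$$
T<f(\lambda)<\min\{T+1,f(\lambda')\}.
$$

The convexity of each $\Lambda_w$ and the inequality $f(\lambda)<f(\lambda')$ give

$$
\mathbb E_\rho[\Lambda_W'(\lambda)]\le\frac{\mathbb E_\rho[\Lambda_W(\lambda')-\Lambda_W(\lambda)]}{\lambda'-\lambda}\le\mathbb E_\rho[\mathrm{gen}(W,S)].
$$

Therefore $\mathbb E_\rho[k_W(\lambda)]\le f(\lambda)\le T+1$.

Since $0\le k\,\Pi'(k)\le4$ for $k\ge16$, we have $\Pi(k+16)\le\Pi(K)+4\log(1+k/K)$ for all $k\ge0$. Apply the Donsker–Varadhan inequality $\mathbb E_\rho[\phi]\le D_{\mathrm{KL}}(\rho\Vert\mathbb Q)+\log\mathbb E_{\mathbb Q}[e^\phi]$ to the integrand of (11). With Jensen's inequality, this gives

$$
f(\lambda)\le K+\mathbb E_\rho\big[\Pi(k_W(\lambda)+16)\big]\le K+\Pi(K)+4\log\Big(1+\frac{T+1}K\Big).
$$

As $\Pi(K)\le K+\log(2C_1)$, the last term is at most $4\log(3+\log(2C_1)+C_2)$. For a large enough $C_2$, this is at most $C_2$, contradicting $f(\lambda)>T$. ∎

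## 4 Tightness of the Penalty

The term $K^2/n$ arose as the product of $K$ changes in the tilted law and an influence of $K/n$ per sample. The next result shows that this product can be attained.

**Theorem 2.** *For all sufficiently large $n$ and all $K\in[1,n]$, there are a data distribution, a prior, and a loss with values in $[0,1]$ with the following properties. Every hypothesis has the same CGF $\psi$. With probability at least $0.9$, there is a posterior $\rho$ such that $D_{\mathrm{KL}}(\rho\Vert\mathbb Q)\le K$ and*

$$
n\,\psi_*\big(\mathbb E_\rho[\mathrm{gen}(W,S)]\big)\ge D_{\mathrm{KL}}(\rho\Vert\mathbb Q)+\log\frac{K^2}n-4\log\log n-C .
$$

Fix $\beta\le1/2$, and consider any non-decreasing penalty that makes (1) valid for all $\lambda$ at once and for every $\psi$. By Theorem 2, its value at $K$ is at least $\log(K^2/n)-O(\log\log n)$. This matches Theorem 1 for $n^{2/3}\le K\le n$.

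In particular, the $\log n$ in [1] and [3] cannot be replaced by $(1-\eta)\log n$ for any $\eta>0$. An improvement of the leading term has to depend on the relative entropy, as ours does.

The construction has $J\approx K^2/n$ stages, up to logarithms. For each stage, a hypothesis holds a secret index. This index selects a region with a slight excess of probability and a region to be emptied. Neither feature is detectable alone, but the two together are. As $\lambda$ grows, the stages take turns displaying both features, which gives the bound $J$ chances to fail.

### 4.1 The Parameters

Set

$$
D=\lceil\log n\rceil,\quad a=80\log n,\quad\varepsilon=\frac K{2nD},\quad p=\frac a{n\varepsilon^2},\quad J=\lfloor1/p\rfloor .
$$

If $J<144a$, then $K^2/n\le C\log^4n$, and the theorem holds with a constant loss and $\rho=\mathbb Q$. So assume that $J\ge144a$. Then $p\le1/7$, $Jp\le1$, $J\le n$, and

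$$
\frac Ja\ge\frac{cK^2}{n\log^4n}.
\tag{12}
$$

Let $B=\prod_{i=1}^n\frac{1+\varepsilon X_i}{1+\varepsilon p}$, where the $X_i$ are independent Bernoulli variables with mean $p$. Each factor has mean one and variance at most $p\varepsilon^2$. Its square root has variance

$$
\frac{p(1-p)(\sqrt{1+\varepsilon}-1)^2}{1+\varepsilon p}\ge\frac{p\varepsilon^2}8 .
$$

Thus $\mathbb E[B]=1$, $\mathbb E[B^2]\le e^a$, and $\mathbb E[\sqrt B]\le e^{-a/16}=n^{-5}$. It follows that

$$
\mathbb E[B;B<n^5]\le n^{-5/2}\le\tfrac14
\qquad\text{and}\qquad
\mathbb E[B;B>4e^a]\le\tfrac14 .
$$

The interval $[n^5,4e^a]$ is covered by at most $a$ intervals of the form $[\tau,e\tau)$ with $\tau\ge n^5$. One of them contributes at least $1/(2a)$ to $\mathbb E[B]$. Hence there is a $\tau\ge n^5$ with

$$
\mathbb P[B\ge\tau]\ge\frac1{6a\tau}.
\tag{13}
$$

Let $N=\lceil18a\tau e^a/J\rceil$, so that $N\le36a\tau e^a/J$.

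### 4.2 The Learning Problem

An instance $z$ has the following independent coordinates:

- bits $x_{j,r}$ with mean $p$, for $j\le J$ and $r\le N$;
- bits $y_{j,r}$ with mean $1-e^{-a/n}$, for $j\le J$ and $r\le N$;
- a tag $\iota$ uniform on $\{1,\dots,n^3\}$, and a number $U$ uniform on $[0,1)$.

A hypothesis is $w=(r_1,\dots,r_J,\sigma)\in\{1,\dots,N\}^J\times[0,1)^{n^3}$, and the prior is uniform. Let $V(w,z)$ be the fractional part of $U+\sigma_\iota$, and let $d_j(w,z)=\sum_{l\ge j}x_{l,r_l}$. Define

$$
\mathcal A_j(w)=\Big\{z:\ y_{l,r_l}=0\text{ for all }l\le j,\ \text{ and }\ V(w,z)<(1+\varepsilon)^{d_j(w,z)-D}\Big\}.
$$

These sets decrease with $j$. For every $w$, the variable $V$ is uniform and independent of the bits. So $\alpha_j=\mu(\mathcal A_j(w))$ does not depend on $w$, and

$$
e^{-Ja/n}(1+\varepsilon)^{-D}\le\alpha_j\le\bar\alpha_j:=e^{-ja/n}(1+\varepsilon p)^{J-j+1}(1+\varepsilon)^{-D}.
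$$

In particular,

$$
n\log(1/\alpha_j)\le Ja+nD\varepsilon\le n\varepsilon^2+K/2\le K .
\tag{14}
$$

With $\delta=(4n)^{-2}$, the loss is

$$
\ell(w,z)=\sum_{j=1}^J\delta^j\,\mathbb I\{z\notin\mathcal A_j(w)\}\in[0,1].
$$

Its law is determined by the $\alpha_j$, so all hypotheses share one CGF $\psi$.

Let $\mathcal W_j$ be the set of hypotheses for which all the samples lie in $\mathcal A_j(w)$. If $\mathbb Q[\mathcal W_j]>0$, let $\rho_j$ be the prior conditioned on $\mathcal W_j$. Then $D_{\mathrm{KL}}(\rho_j\Vert\mathbb Q)=-\log\mathbb Q[\mathcal W_j]$.

The loss is at most $2\delta^{j+1}$ on $\mathcal A_j(w)$ and at least $\delta^j$ outside it. Take $\lambda=\delta^{-j-1/2}$ in the definition of $\psi_*$. Since $\alpha_j\ge1/e$ by (14), we get

$$
n\,\psi_*\big(\mathbb E_{\rho_j}[\mathrm{gen}(W,S)]\big)\ge-\tfrac12-n\log(\alpha_j+e^{-4n})\ge n\log(1/\alpha_j)-1 .
\tag{15}
$$

By (12), (14), and (15), Theorem 2 follows if, with probability at least $0.9$,

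$$
\mathbb Q[\mathcal W_j]\ge\frac J{144a}\,\alpha_j^n\qquad\text{for some }j.
\tag{16}
$$

### 4.3 Some Stage Has a Large Prior Mass

Define

$$
B_{j,r}=\prod_{i=1}^n\frac{1+\varepsilon x_{j,r}(Z_i)}{1+\varepsilon p}
\qquad\text{and}\qquad
H_{j,r}=e^a\,\mathbb I\{y_{j,r}(Z_i)=0\text{ for all }i\}.
$$

These variables are mutually independent. Each has mean one and second moment at most $e^a$. Write $\bar B_j$ and $\bar H_j$ for their averages over $r$.

The tags of the samples are distinct except with probability at most $1/n$. When they are distinct, the variables $V(w,Z_i)$ are independent and uniform under the prior. Integrating over $\sigma$ gives

$$
\mathbb Q[\mathcal W_j]=\frac1{N^J}\sum_{r_1,\dots,r_J}\prod_{i=1}^n\mathbb I\{y_{l,r_l}(Z_i)=0\text{ for all }l\le j\}\,\min\big\{1,(1+\varepsilon)^{d_j(w,Z_i)-D}\big\}.
$$

If $d_j(w,Z_i)\le D$ for all $i$, the summand equals $\bar\alpha_j^n\prod_{l\le j}H_{l,r_l}\prod_{l\ge j}B_{l,r_l}$. Therefore

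$$
\frac{\mathbb Q[\mathcal W_j]}{\bar\alpha_j^n}\ge\Big(\prod_{l<j}\bar H_l\Big)\Big(\frac1N\sum_{r=1}^NH_{j,r}B_{j,r}\Big)\Big(\prod_{l>j}\bar B_l\Big)-\Delta_j,
\tag{17}
$$

where

$$
\Delta_j=\frac1{N^J}\sum_{r_1,\dots,r_J}\mathbb I\big\{\max_id_j(w,Z_i)>D\big\}\prod_{l\le j}H_{l,r_l}\prod_{l\ge j}B_{l,r_l}.
$$

We treat the three parts of (17) in turn.

**The remainder.** The product in $\Delta_j$ is the density of a law under which the bits $x_{l,r_l}(Z_i)$ are independent with mean at most $2p$. For large $n$, this gives

$$
\mathbb E[\Delta_j]\le n\binom JD(2p)^D\le n\,\frac{2^D}{D!}\le n^{-2}.
$$

So $\Delta_j\le1$ for all $j$, except with probability at most $1/n$.

**The stages with one feature.** Each $\bar H_l$ and $\bar B_l$ has variance at most $e^a/N\le Jn^{-5}$. By Chebyshev's inequality, all $2J$ of them are at least $1-\frac1{2J}$, except with probability at most $8J^4n^{-5}\le8/n$. In that case, the two outer products in (17) multiply to at least $1/2$ for every $j$.

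**The stage with both features.** The $JN$ events $\{H_{j,r}=e^a,\ B_{j,r}\ge\tau\}$ are independent. By (13), their probabilities add up to at least $3$. So one of them occurs, except with probability at most $e^{-3}$. For the corresponding $j$, the middle factor of (17) is at least $e^a\tau/N\ge J/(36a)$.

For this $j$, we conclude that

$$
\frac{\mathbb Q[\mathcal W_j]}{\alpha_j^n}\ge\frac{\mathbb Q[\mathcal W_j]}{\bar\alpha_j^n}\ge\frac J{72a}-1\ge\frac J{144a}.
$$

The exceptional events have total probability at most $e^{-3}+10/n$, which is below $0.1$ for large $n$. This proves (16) and Theorem 2. ∎

**Remark 1.** Consider a single hypothesis whose loss is built as in Section 4.2 from nested sets of probabilities $e^{-j/n}$, for $j\le K\le n$. The computation in (15) gives $\mathbb P[\sup_\lambda L_\lambda\ge e^{j-1}]\ge e^{-j}$. Hence $\mathbb E[\min\{\sup_\lambda L_\lambda,e^K\}]\ge cK$. This is why bounding the expectation of the maximum cannot give Theorem 1.

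## 5 Related Approaches

Grids over the parameter were used by Langford and Caruana [5], Catoni [6], and Seldin et al. [7]. A geometric grid has an iterated-logarithmic cost, but it multiplies the relative entropy by a constant larger than one. As Maurer [8] points out, this is worse once the relative entropy grows faster than logarithmically.

A penalty of $\frac12\log n$ is known for specific CGFs. Maurer [8] obtained it for the Bernoulli CGF, and Hellström and Durisi [9] for sub-Gaussian losses. For such regular CGFs, a fine grid or the method of mixtures [10] gives about $\frac12\log K$, and Theorem 1 does not improve on this. It shows that the same cost holds without any regularity up to $K=n^{2/3}$. Theorem 2 shows that the exponent $2/3$ cannot be increased.

Several ingredients of our proofs are classical:

- Inequality (2) is a version of the quantization in [1].
- Inequality (3) is a variation bound of the kind used by Davies [11] for tests with a nuisance parameter.
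- Summation by parts against a running maximum appears in pathwise proofs of Doob's inequalities [12].
- Hiding a feature among many candidates and controlling the mixture by its second moment is standard in detection problems [13].

The new steps are the one-sided influence bound (10), its use for the truncated tilts, and the staged construction of Section 4.

## 6 Discussion and Future Work

We lowered the penalty of the general PAC-Bayesian Chernoff bound and identified its optimal value, up to iterated logarithms, for $n^{2/3}\le K\le n$. For $K<n^{2/3}$, Theorem 1 halves the leading term of the previous penalty, but our lower bound does not match it. We do not know if the term $\sqrt K$ is necessary.

The loss in Theorem 2 is bounded, but the theorem concerns its exact CGF, which varies at many scales. It therefore does not address the question of Langford, discussed by Foong et al. [14], of removing the logarithmic term from the Seeger–Langford bound.
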